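# From white noise to Poisson processes: an exact transfer of estimators, oracle inequalities and minimax bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every square-integrable, Hilbert-valued estimator in the Gaussian white noise model with variance function $v$ can be turned into an estimator for a Poisson process, with the same mean and no larger covariance at every intensity $s\le v$. The converse holds for square-integrable intensities $s\ge v$, when $v$ is bounded away from zero. No smoothness and no passage to the limit are involved, so bounds on quadratic risks move from one model to the other with their constants. We deduce oracle inequalities for arbitrary finite collections of linear models, with leading constant one when a bound on the variance is known. For classes of intensities which are compact in supremum norm and bounded away from zero, we reduce the quadratic minimax risk to Gaussian problems. We also determine the effective noise level on Besov balls with $1\le p<2$, $\alpha>1/p$ and radius at least the mean intensity. In finite dimension, the transfer extends to point processes with random intensity and to heavy-tailed samples, under conditions on two moments only.

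*Mathematics Subject Classification:* 62B15, 62G05, 60G55

*Key words or phrases:* Inhomogeneous Poisson process – Gaussian white noise – Comparison of experiments – Model selection – Minimax risk

## 1. Introduction

Most of what is known about adaptive estimation was first proved in the Gaussian white noise model. This is the case for thresholding [8], for model selection [3] and for exponential weighting [15]. Each of these results then needs a new proof when the observation is a Poisson process.

For model selection this was done by P. Reynaud-Bouret [20], by means of a concentration inequality of Talagrand type. She meets two obstacles. The variance of the noise depends on the unknown intensity $s$. Moreover, as E. Kolaczyk [12] had stressed, the empirical coefficients have heavier tails than Gaussian variables. For large collections of models, her oracle inequality [20, Proposition 1] therefore requires a localized basis and a restriction on the total dimension. It also has a leading constant larger than one and a remainder term. On Besov balls with $p<2$, her lower bound involves the mean $\rho$ of $s$, whereas her upper bound involves its supremum.

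Our purpose is to show that, for quadratic risks, the second obstacle costs nothing. Once the variance is bounded, **every** Gaussian procedure has a Poisson counterpart which is at least as good.

Let $(\mathbb X,\mathcal X,\lambda)$ be a probability space with $\mathcal X$ countably generated. We write $\|\cdot\|$ for the norm of $\mathbb L^2=\mathbb L^2(\lambda)$ and $\langle f,s\rangle=\int fs\,d\lambda$. An intensity is a nonnegative integrable function. Inequalities between intensities are meant almost everywhere.

**Definition 1.** *In the Poisson experiment with exposure $T>0$, one observes a Poisson process $N$ with mean measure $Ts\,d\lambda$. Expectations are denoted by $\mathbb E^P_s$.*

In the notation of [20], $T=\mu(\mathbb X)$ and $\lambda=\mu/T$.

**Definition 2.** *Let $V$ be a real vector space of measurable functions and $q$ a nonnegative symmetric bilinear form on $V$. In the Gaussian experiment $(V,q)$, one observes a Gaussian process $(Y(f))_{f\in V}$, linear in $f$, with*
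$$\mathbb E^G_sY(f)=\langle f,s\rangle,\qquad \operatorname{Cov}(Y(f),Y(f'))=q(f,f')/T.$$
*When $V$ consists of all bounded measurable functions and $q(f,f')=\int ff'v\,d\lambda$, this is the **white noise with variance function** $v$.*

Our main result is the following. Let $g$ be a square-integrable estimator in this white noise model, with values in a separable real Hilbert space $\mathbb H$. Then there is an estimator $h$ such that
$$\mathbb E^P_s\|h(N)-\Psi(s)\|_{\mathbb H}^2\le \mathbb E^G_s\|g(Y)-\Psi(s)\|_{\mathbb H}^2\qquad\text{for all } s\le v. \tag{1.1}$$
The target $\Psi(s)\in\mathbb H$ is arbitrary. It may be $s$ itself, the solution of an inverse problem, or a nonlinear functional. For $s\in\mathbb L^2$ with $s\ge v$ and $\inf v>0$, the two experiments exchange their roles. Gaussian upper and lower bounds thus both apply to Poisson processes, at every $T$.

The existing general results are of two kinds.

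- Asymptotic equivalence [19, 4] compares the density and Poisson models with a white noise with drift $\sqrt s$. It covers all bounded losses. But it holds only in the limit and requires smoothness larger than $1/2$, and it fails at $1/2$ [5].
- Non-asymptotic bounds have been obtained for particular losses, up to constant or logarithmic factors. L. Birgé treats arbitrary models, in Hellinger loss for Poisson processes [1] and in $\mathbb L^2$ loss for densities [2]. P. Reynaud-Bouret and V. Rivoirard [22] treat wavelet thresholding. S. Shrotriya and M. Neykov [23] find the order of the $\mathbb L^2$ minimax risk on bounded convex classes of densities.

Inequality (1.1) is non-asymptotic and loses no factor.

The proof rests on a classical fact: Gaussian and Poisson functionals have chaos expansions of the same form [10, 14]. For a single Poisson variable, the resulting comparison of variances can be read from the formulas for unbiased estimators given by C. Morris [18]. The closest statistical use that we know is that of D. Kunisky [13], who compares $\mathbb L^2$ norms of likelihood ratios across exponential families at a fixed null hypothesis. The order between experiments that we obtain is of the "less noisy" type, whose relation to $\chi^2$ domination is due to A. Makur and Y. Polyanskiy [17]. What is new, to our knowledge, is that one map from Gaussian to Poisson statistics is a contraction at all intensities below $v$ simultaneously. It therefore transports whole risk functions.

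The results have two limits. They concern Hilbertian losses, apart from a weaker statement for finitely many decisions. Also, the transferred estimators are not penalized projection estimators. They are explicit in finite dimension, but we give a fast way of computing them only for coordinatewise rules.

Section 2 contains the transfer theorem and the oracle inequalities. Section 3 gives the converse and the minimax bounds, and Section 4 treats Besov balls. Section 5 presents the underlying probabilistic inequalities and their extension beyond Poisson processes. The proofs are gathered in Section 6.

## 2. Model selection with transferred estimators

Estimators may use auxiliary randomization. By Jensen's inequality, this does not change the quadratic risks that can be attained.

### 2.1. A general transfer theorem

**Theorem 1.** *Let $F$ be a set of intensities such that*
$$\int f^2s\,d\lambda\le q(f,f)\qquad\text{for all } f\in V,\ s\in F. \tag{2.1}$$
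*Let $g$ be an $\mathbb H$-valued estimator in the Gaussian experiment $(V,q)$, with $\mathbb E^G_s\|g\|_{\mathbb H}^2<\infty$ for all $s\in F$. Then there is an estimator $h$ in the Poisson experiment such that, for all $s\in F$ and $y\in\mathbb H$,*
$$\mathbb E^P_sh=\mathbb E^G_sg,\qquad \operatorname{Var}^P_s\langle h,y\rangle_{\mathbb H}\le\operatorname{Var}^G_s\langle g,y\rangle_{\mathbb H}. \tag{2.2}$$
*In particular, for every map $\Psi:F\to\mathbb H$ and every $s\in F$,*
$$\mathbb E^P_s\|h-\Psi(s)\|_{\mathbb H}^2\le\mathbb E^G_s\|g-\Psi(s)\|_{\mathbb H}^2. \tag{2.3}$$

Suppose that $V$ has a finite basis $\varphi=(\varphi_1,\dots,\varphi_d)$ and that $\Sigma=(q(\varphi_k,\varphi_l)/T)_{k,l}$ is invertible. Then $Y$ is a vector with law $\mathcal N(\theta,\Sigma)$, where $\theta=\int\varphi s\,d\lambda$. Let $\bar g(\theta)$ be the mean of $g$ under this law. If $X_1,\dots,X_K$ are the points of $N$ and $z_j=\varphi(X_j)/T$, one can take
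$$h=\Big[\prod_{j=1}^K(1+z_j\cdot\nabla)\,\bar g\Big](0). \tag{2.4}$$

*Remarks.*

1. Condition (2.1) only involves the functions that $g$ uses. It does not force $s$ to be bounded.

2. The transfer is not a simulation of $Y$ from $N$. Take constant intensities in $[0,v]$, $\varphi=1$ and $\Sigma=v/T$. Equality of the means forces $h=\mathbb E^G_0[g(Y)(1+Y/v)]$ on average when $K=1$. This is negative for $g=\mathbf 1_{Y<-v}$.

3. Let $(g_1,\dots,g_L)$ be a randomized Gaussian rule with $L$ possible decisions, and transfer this vector. By (2.2), $\sum_ah_a=1$ almost surely, so $\sum_ah_a^2\ge1/L$. Moreover $\mathbb E^P_sh_a^2\le\mathbb E^G_sg_a$. Choose the decision $a$ with probability proportional to $h_a^2$. Each decision then has probability at most $L$ times its Gaussian probability. Thus Gaussian error exponents of tests are attained under (2.1).

### 2.2. Oracle inequalities

*An arbitrary collection of models.* Let $\{S_m,\ m\in\mathcal M\}$ be a finite collection of linear subspaces of $\mathbb L^2$, with finite dimensions $D_m$. Let $S_\Lambda$ be their sum and $s_m$ the projection of $s$ on $S_m$.

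**Corollary 1.** *Let $M>0$, and let the weights $x_m$ satisfy $\sum_me^{-x_m}\le1$. There is an estimator $\tilde s$ such that*
$$\mathbb E^P_s\|\tilde s-s\|^2\le\min_{m\in\mathcal M}\Big\{\|s-s_m\|^2+\frac{M(D_m+4x_m)}{T}\Big\}$$
*for every intensity $s\in\mathbb L^2$ satisfying $\int f^2s\,d\lambda\le M\|f\|^2$ on $S_\Lambda$.*

Here $M$ is the same quantity as in [20, Theorem 2], and any bound on $\|s\|_\infty$ will do. Compared with [20, Proposition 1(a)], the localization, the condition $\dim S_\Lambda\le T/\ln^2T$ and the remainder have all disappeared. The leading constant is one.

*Thresholding.* Let $d=1$, $\Sigma=\sigma^2$, and let $g(y)=\operatorname{sign}(y)(|y|-t\sigma)_+$ with $t\ge0$. Formula (2.4) becomes
$$h=\sum_{k=1}^K\bar g^{(k)}(0)\,e_k(z_1,\dots,z_K),$$
where the $e_k$ are the elementary symmetric polynomials. If $p_\sigma$ is the density of $\mathcal N(0,\sigma^2)$, then
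$$\bar g'(0)=\int_{|y|>t\sigma}p_\sigma(y)\,dy,\qquad \bar g''(\theta)=p_\sigma(\theta-t\sigma)-p_\sigma(\theta+t\sigma).$$
The sum can thus be computed in $O(K^2)$ arithmetic operations.

**Corollary 2.** *If $\int\varphi^2s\,d\lambda\le T\sigma^2$ and $\theta=\langle\varphi,s\rangle$, then*
$$\mathbb E^P_s(h-\theta)^2\le\sigma^2e^{-t^2/2}+\min\{\theta^2,(1+t^2)\sigma^2\}. \tag{2.5}$$

The Gaussian thresholds can therefore be kept, however small the counts are, provided that the shape of the rule is changed. For the trigonometric basis, which is not localized, $\sigma^2=2\rho/T$ works for all coefficients as soon as $\int s\,d\lambda\le\rho$.

### 2.3. Selection of the variance function

When no bound on $s$ is known, it can be selected from the data.

**Theorem 2.** *Let $0<\varepsilon<1$. Let $0<M_1\le M_2\le\cdots$, and let $v_j$ be functions with $0\le v_j\le M_j$. For each $j$, let $g_j$ be an estimator of $s$ in the white noise with variance function $v_j$ and exposure $(1-\varepsilon)T$, and let $r_j(s)$ be its $\mathbb L^2$ risk. Put $x_j=2\ln(j+1)+\ln(M_j/M_1)$. There is an estimator $\tilde s$ such that, for every intensity $s\in\mathbb L^2$,*
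$$\mathbb E^P_s\|\tilde s-s\|^2\le\inf_{j:\ s\le v_j}\Big\{(1+\varepsilon)r_j(s)+\frac{60M_jx_j}{\varepsilon^2T}\Big\}.$$

With the constants $v_j=(1+\varepsilon)^{j-1}M_1$, every bounded intensity is covered. On $[0,1]$ one may instead enumerate the dyadic step functions with positive rational values. A continuous intensity is then estimated as in a white noise whose variance function is as close to $s$ as we wish, up to a term $O(1/T)$.

## 3. Some bounds for the minimax risk

### 3.1. The converse transfer

**Theorem 3.** *Let $v$ be integrable with $\inf v>0$, and let $F\subset\mathbb L^2$ be a set of intensities $s\ge v$. Let $h$ be an $\mathbb H$-valued Poisson estimator with $\mathbb E^P_s\|h\|_{\mathbb H}^2<\infty$ on $F$. Then there is an estimator $g$ in the white noise with variance function $v$ such that, for all $s\in F$ and $y\in\mathbb H$,*
$$\mathbb E^G_sg=\mathbb E^P_sh,\qquad\operatorname{Var}^G_s\langle g,y\rangle_{\mathbb H}\le\operatorname{Var}^P_s\langle h,y\rangle_{\mathbb H}.$$

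*Remark.* It follows that the noise level in (1.1) is optimal. Suppose that (1.1) held for all $g$, all $\Psi$ and all $s\le M$, with a constant $v<M$. Choose $v<M'<M$ and apply Theorem 3 to the two constant intensities $M'$ and $M$. White noise of variance $M'$ would then be as good as white noise of variance $v$ for this two-point problem, which is false.

**Definition 3.** *Given $\Psi:F\to\mathbb H$, the minimax risk is*
$$\mathcal R^P_T(F)=\inf_h\sup_{s\in F}\mathbb E^P_s\|h-\Psi(s)\|_{\mathbb H}^2.$$
*We write $\mathcal R^G_T(F,v)$ for the same quantity in the white noise with variance function $v$.*

**Corollary 3.** *Let $F\subset\mathbb L^2$ and $T>0$.*

*(a) If $v_0\le s\le v_1$ on $F$, with $\inf v_0>0$ and $v_1$ integrable, then for every $\Psi$*
$$\mathcal R^G_T(F,v_0)\le\mathcal R^P_T(F)\le\mathcal R^G_T(F,v_1).$$

*(b) If $F$ is star-shaped about a constant $\rho>0$, if $s\le M$ on $F$ and if $\Psi$ is affine, then*
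$$\frac{3-\sqrt5}{2}\,\mathcal R^G_T(F,\rho)\le\mathcal R^P_T(F)\le\frac M\rho\,\mathcal R^G_T(F,\rho).$$
*The lower bound does not need the assumption $s\le M$.*

The ellipsoids, sparse sets and Besov balls of [20, Section 3] are all star-shaped about $\rho$, whatever the basis.

### 3.2. Exact asymptotics

The two bounds in (a) come together after localization. For $v\in F$ and $\delta>0$, put
$$F(v,\delta)=\{s\in F:\ |\ln(s/v)|\le\delta\},\qquad \mathcal G_\delta(T)=\sup_{v\in F}\mathcal R^G_T(F(v,\delta),v).$$

**Theorem 4.** *Let $F$ be totally bounded in $\mathbb L^\infty(\lambda)$ and uniformly bounded away from zero. Let $\Psi$ be bounded on $F$, and let $\delta>0$. There are constants $c,C>0$ such that, for all $T\ge1$,*
$$\mathcal G_\delta(e^{\delta}T)\le\mathcal R^P_T(F)\le\mathcal G_\delta(e^{-2\delta}T)+Ce^{-cT}.$$
*If moreover $F$ is convex and $\Psi$ is affine and not constant on $F$, then*
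$$e^{-\delta}\le\liminf_{T\to\infty}\frac{\mathcal R^P_T(F)}{\mathcal G_\delta(T)}\le\limsup_{T\to\infty}\frac{\mathcal R^P_T(F)}{\mathcal G_\delta(T)}\le e^{2\delta}.$$

Since $\delta$ is arbitrary, in the second case the Gaussian problems determine the exact asymptotic constant. The theorem applies to Hölder classes of any positive index, including those for which asymptotic equivalence fails.

## 4. Comparison between the two noise levels on Besov balls

Let $\lambda$ be the Lebesgue measure on $[0,1]$ and $\Psi(s)=s\in\mathbb L^2$. Let $(\varphi_{j,k})_{j\ge l}$ be a continuous orthonormal wavelet basis of A. Cohen, I. Daubechies and P. Vial [7], with $r>\alpha$ vanishing moments. The scaling functions are counted in level $l$. At level $j$, the functions are $O(2^{j/2})$, and their supports are regularly spaced intervals of length $O(2^{-j})$ with bounded overlap. As in [20], put
$$|u|=\sup_j2^{j(\alpha+1/2-1/p)}\Big(\sum_k|\langle u,\varphi_{j,k}\rangle|^p\Big)^{1/p},\qquad \mathcal B=\Big\{s\ge0:\int s\,d\lambda=\rho,\ |s-\rho|\le R\Big\}.$$

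The bounds of [20] have the form $R^{2/(2\alpha+1)}(v/T)^{2\alpha/(2\alpha+1)}$. The lower one has $v=\rho$, and the upper one has $v$ of the order of the supremum of $s$. The true noise level is a weighted geometric mean of the two.

**Proposition 1.** *Let $1\le p<2$, $\alpha>1/p$ and $R\ge\rho>0$. Put*
$$\beta=1+\alpha-\frac1p,\qquad M=\rho\Big(\frac R\rho\Big)^{1/\beta},\qquad\eta=\frac1\alpha\Big(\frac1p-\frac12\Big).$$
*Then $\sup_{s\in\mathcal B}\|s\|_\infty\asymp M$. Moreover, for all sufficiently large $T$,*
$$\mathcal R^P_T(\mathcal B)\asymp R^{\frac2{2\alpha+1}}\Big(\frac{\rho^{1-\eta}M^\eta}{T}\Big)^{\frac{2\alpha}{2\alpha+1}}.$$
*The implied constants depend only on $\alpha$, $p$ and the basis. The threshold on $T$ may also depend on $\rho$ and $R$.*

## 5. Comparison inequalities for point processes

### 5.1. Poisson processes

Extend $Y$ linearly and $q$ bilinearly to $V+iV$. For $f$ in this space, put
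$$\Gamma_f=\exp\Big(Y(f)-\frac{q(f,f)}{2T}\Big),\qquad\Pi_f=\prod_{j=1}^K\Big(1+\frac{f(X_j)}T\Big).$$
Neither expression involves $s$.

**Lemma 1.** *Assume $V\subset\mathbb L^2(s\,d\lambda)$. Then $\mathbb E^P_s\Pi_f=\mathbb E^G_s\Gamma_f=e^{\langle f,s\rangle}$. If $s$ satisfies (2.1), then for every finite complex linear combination,*
$$\mathbb E^P_s\Big|\sum_kc_k\Pi_{f_k}\Big|^2\le\mathbb E^G_s\Big|\sum_kc_k\Gamma_{f_k}\Big|^2.$$
*If the inequality in (2.1) is reversed, so is this one.*

### 5.2. Random intensities

Independence is not needed for the upper bound. We write $\preceq$ for the order of symmetric matrices. Filtrations satisfy the usual conditions.

**Theorem 5.** *Let $(\tau_j,z_j)_{j\le K}$ be an almost surely finite marked point process on $(0,1]\times\mathbb R^d$, with distinct times and predictable compensator $\nu$. Let $\theta\in\mathbb R^d$ and the positive definite matrix $\Sigma$ be deterministic. Assume that, almost surely, $\nu(\{t\}\times\mathbb R^d)=0$ for all $t$, and*
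$$\int|z|\,d\nu<\infty,\qquad\int z\,d\nu=\theta,\qquad\int zz^\top d\nu\preceq\Sigma.$$
*Let $Y\sim\mathcal N(\theta,\Sigma)$, and let $g:\mathbb R^d\to\mathbb H$ satisfy $\mathbb E\|g(Y)\|_{\mathbb H}^2<\infty$. Then the variable $h$ defined by (2.4) satisfies*
$$\mathbb Eh=\mathbb Eg(Y),\qquad\operatorname{Var}\langle h,y\rangle_{\mathbb H}\le\operatorname{Var}\langle g(Y),y\rangle_{\mathbb H}\quad\text{for all }y\in\mathbb H.$$

### 5.3. Consequences for other frameworks

**Corollary 4.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors with mean $\theta$ and $\mathbb E\xi_1\xi_1^\top\preceq B$, where $B$ is known and invertible. Let $0<\varepsilon<1$, let $Y\sim\mathcal N\big(\theta,B/((1-\varepsilon)n)\big)$, and let $g(Y)$ be square-integrable. There is an estimator $h$, whose construction depends only on $(g,B,n,\varepsilon)$, such that for all $y\in\mathbb H$*
$$\mathbb E\|h-y\|_{\mathbb H}^2\le\mathbb E\|g(Y)-y\|_{\mathbb H}^2+\|y\|_{\mathbb H}^2\,e^{-n\varepsilon^2/2}.$$

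With $\xi_j=\varphi(X_j)$, this carries Corollaries 1 and 2 to density estimation. It is known from [6, 16] that two moments suffice to estimate a mean with sub-Gaussian deviations. Corollary 4 is a counterpart for the quadratic risk of an arbitrary Gaussian procedure.

The next result concerns the multiplicative intensity model studied in [21].

**Corollary 5.** *Let a finite counting process on $(0,1]$ have jump times $\tau_j$ and intensity $Z_ts(t)$. Assume that $s\le M$ and that $Z$ is observed, adapted and left-continuous. Let $\varphi$ be a finite orthonormal family in $\mathbb L^2[0,1]$, and let $n_0>0$. Let $g$ be an estimator of $s$, with finite $\mathbb L^2$ risk $r(s)$, based on $Y\sim\mathcal N(\int\varphi s,(M/n_0)I)$. Apply (2.4) with $z_j=\varphi(\tau_j)/\max(Z_{\tau_j},n_0)$, and truncate the result to $[0,M]$. The risk of this estimator is at most*
$$r(s)+M^2\,\mathbb P\big(\inf_tZ_t<n_0\big).$$

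## 6. Proofs

### 6.1. Comparison theorems

#### 6.1.1. Proof of Lemma 1

Conditioning on $K$ gives $\mathbb E^P_s\prod_j(1+u(X_j))=\exp(T\langle u,s\rangle)$ for every complex $u\in\mathbb L^1(s\,d\lambda)$. This and the Gaussian Laplace transform give the means, and also
$$\mathbb E^P_s\,\Pi_{f_k}\overline{\Pi_{f_l}}=e^{\langle f_k+\bar f_l,s\rangle}e^{A_{kl}},\qquad\mathbb E^G_s\,\Gamma_{f_k}\overline{\Gamma_{f_l}}=e^{\langle f_k+\bar f_l,s\rangle}e^{B_{kl}},$$
where $A_{kl}=T^{-1}\int f_k\bar f_ls\,d\lambda$ and $B_{kl}=T^{-1}q(f_k,\bar f_l)$.

Under (2.1), the Hermitian matrices $A$ and $B-A$ are positive semidefinite. By Schur's theorem, entrywise products of such matrices are positive semidefinite. Expanding the exponentials, we see that the matrix
$$e^{B_{kl}}-e^{A_{kl}}=e^{A_{kl}}\big(e^{B_{kl}-A_{kl}}-1\big)$$
is positive semidefinite. Testing it on the vector $(c_ke^{\langle f_k,s\rangle})_k$ gives the inequality. In the reversed case, exchange $A$ and $B$. □

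#### 6.1.2. Proofs of Theorems 1 and 3

We must pass from linear combinations to arbitrary statistics, in a way that does not depend on $s$.

**Lemma 2.** *Let $(Q_s)_{s\in F}$ and $(Q'_s)_{s\in F}$ be two experiments, the second being dominated. Let $(u_a)$ be bounded complex statistics of the first experiment which generate its $\sigma$-field. Assume that their span contains the constants and is stable under products and conjugation. Let $(u'_a)$ be statistics of the second experiment. Assume that, for all $s\in F$ and all finite combinations $u=\sum c_au_a$ and $u'=\sum c_au'_a$,*
$$\int u'\,dQ'_s=\int u\,dQ_s,\qquad\int|u'|^2dQ'_s\le\int|u|^2dQ_s. \tag{6.1}$$
*Then, for every $\mathbb H$-valued statistic $g$ which is square-integrable under all $Q_s$, there is a statistic $h$ of the second experiment with the same mean and no larger covariance at every $s\in F$.*

*Proof.* By the Halmos–Savage lemma [9], there is a sequence $(s_j)$ in $F$ such that a set which is null for all $Q'_{s_j}$ is null for all $Q'_s$. Choose $\pi_j>0$ with $\sum_j\pi_j\big(1+\int\|g\|_{\mathbb H}^2\,dQ_{s_j}\big)<\infty$. Put $Q=\sum\pi_jQ_{s_j}$ and $Q'=\sum\pi_jQ'_{s_j}$.

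By the functional monotone class theorem, the span of the $u_a$ is dense in the $\mathbb L^2$ space of any finite measure. By (6.1), the map $u\mapsto u'$ is well defined and extends to a linear contraction $U:\mathbb L^2(Q)\to\mathbb L^2(Q')$. Let $(y_k)$ be an orthonormal basis of $\mathbb H$, and put
$$h=\sum_k\big(\operatorname{Re}U\langle g,y_k\rangle_{\mathbb H}\big)\,y_k.$$
This series converges in $\mathbb L^2(Q';\mathbb H)$. For each $y$ we have $\langle h,y\rangle_{\mathbb H}=\operatorname{Re}U\langle g,y\rangle_{\mathbb H}$, $Q'$-almost everywhere.

Now fix $s\in F$ and $y\in\mathbb H$. Choose combinations $u_n$ converging to $\langle g,y\rangle_{\mathbb H}$ in $\mathbb L^2(Q+Q_s)$. By (6.1), the sequence $u'_n$ converges in $\mathbb L^2(Q'+Q'_s)$. Its limit equals $U\langle g,y\rangle_{\mathbb H}$ $Q'$-almost everywhere, hence $Q'_s$-almost everywhere. It remains to pass to the limit in (6.1) at $s$ and to take real parts. □

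*Proof of Theorem 1.* Realize $Y$ on the space of linear forms on $V$, with the cylindrical $\sigma$-field. For real $f\in V$, take $u_f=\Gamma_{if}$ and $u'_f=\Pi_{if}$. The $u_f$ are constant multiples of $e^{iY(f)}$, so they satisfy the assumptions of Lemma 2. The Poisson laws are dominated by the one with intensity 1, and (6.1) is Lemma 1. This proves (2.2). The bias–variance decomposition gives (2.3). □

*Proof of Theorem 3.* For measurable $f$ with $-T\le f\le0$, take $u_f=\Pi_f$ and $u'_f=\Gamma_f$. The $u_f$ take values in $[0,1]$, include the constant 1 and are stable under products. They generate the $\sigma$-field of $N$, since they include the variables $2^{-N(A)}$.

Since $\int s^2/v\,d\lambda<\infty$, the Cameron–Martin theorem shows that the Gaussian laws are dominated by the centered one. Condition (6.1) is the reversed case of Lemma 1, so Lemma 2 applies. □

#### 6.1.3. Proof of Theorem 5

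Let $\theta_t$ and $\Sigma_t$ be the integrals of $z$ and $zz^\top$ with respect to $\nu$ over $(0,t]\times\mathbb R^d$. For a complex function $\zeta(z)$ with $\int|\zeta|\,d\nu<\infty$ almost surely, put
$$D_t(\zeta)=\prod_{\tau_j\le t}(1+\zeta(z_j))\,\exp\Big(-\int_{(0,t]\times\mathbb R^d}\zeta\,d\nu\Big).$$
Since $\nu$ is continuous in time, this is the stochastic exponential of the compensated sum of the $\zeta(z_j)$. It is therefore a local martingale [11, Chapters I and II].

First let $g(y)=\sum_kc_k\exp(ia_k\cdot y+\frac12a_k^\top\Sigma a_k)$, with $a_k\in\mathbb R^d$. Then $\bar g(x)=\sum_kc_ke^{ia_k\cdot x}$ and $h=\sum_kc_k\prod_j(1+ia_k\cdot z_j)$. Put
$$w_k(t)=c_ke^{ia_k\cdot\theta}D_t(ia_k\cdot z),\qquad W_t=\sum_kw_k(t).$$
The process $W$ is a local martingale with $W_0=\mathbb Eg(Y)$. Since $\theta_1=\theta$, we have $W_1=h$.

Let $\zeta_{kl}(z)=(1+ia_k\cdot z)(1-ia_l\cdot z)-1$, and put
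$$\Phi_t=\sum_{k,l}c_k\bar c_l\,e^{i(a_k-a_l)\cdot\theta+a_k^\top\Sigma a_l}D_t(\zeta_{kl})=\sum_{k,l}w_k(t)\overline{w_l(t)}\,e^{a_k^\top(\Sigma-\Sigma_t)a_l}.$$
The first expression shows that $\Phi$ is a local martingale with $\Phi_0=\mathbb E|g(Y)|^2$. Since $\Sigma_t\preceq\Sigma$, the second expression and Schur's theorem give $\Phi_t\ge|W_t|^2$.

Thus $\Phi$ is a nonnegative supermartingale, and $\mathbb E|W_\tau|^2\le\Phi_0$ for every stopping time $\tau\le1$. It follows that $W$ is a true martingale. Hence
$$\mathbb Eh=\mathbb Eg(Y),\qquad\mathbb E|h|^2\le\mathbb E|g(Y)|^2.$$

A general scalar $g$ is the limit in $\mathbb L^2(\mathcal N(\theta,\Sigma))$ of such functions $g_n$. By the last inequality, the corresponding $h_n$ converge in $\mathbb L^2$. For fixed $z_1,\dots,z_K$, formula (2.4) integrates $g$ against a polynomial times the density of $\mathcal N(0,\Sigma)$. By the Cauchy–Schwarz inequality, this is a continuous linear form on $\mathbb L^2(\mathcal N(\theta,\Sigma))$. So $h_n\to h$ pointwise, and both relations pass to the limit. For $\mathbb H$-valued $g$, apply the scalar case to $\langle g,y\rangle_{\mathbb H}$. □

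If we attach independent uniform times to the points of a Poisson process, Theorem 5 justifies formula (2.4) in the setting of Section 2.1.

#### 6.1.4. Proofs of Corollaries 4 and 5

For Corollary 4, put $T=(1-\varepsilon)n$ and draw an independent Poisson variable $K$ with mean $T$. Extend the sample to an infinite i.i.d. sequence. The points $\xi_1/T,\dots,\xi_K/T$ form a Poisson process, to which Theorem 5 applies with $\Sigma=B/T$. Use (2.4) if $K\le n$, and return 0 otherwise. The result follows from
$$\mathbb P(K>n)\le e^{n(\varepsilon+\ln(1-\varepsilon))}\le e^{-n\varepsilon^2/2}.$$

For Corollary 5, let $\tau=\inf\{t:Z_t<n_0\}\wedge1$. By left continuity, $Z\ge n_0$ on $(0,\tau]$. After $\tau$, replace the process by an independent Poisson process with intensity $n_0s$ and marks $\varphi/n_0$. The modified process satisfies the assumptions of Theorem 5, with $\theta=\int\varphi s$ and $\Sigma=(M/n_0)I$. The estimator computed from it has risk at most $r(s)$, and truncation does not increase the loss. The two estimators coincide if $\inf_tZ_t\ge n_0$. Otherwise the loss is at most $M^2$. □

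### 6.2. Model selection theorems

#### 6.2.1. Proofs of Corollaries 1 and 2

Let $Y\sim\mathcal N(\theta,\sigma^2I)$ in a Euclidean space, let $(S_m)$ be finitely many subspaces, and let $\sum e^{-x_m}\le1$. G. Leung and A. Barron [15] construct a convex combination of the projections of $Y$, with data-dependent weights, whose risk is at most
$$\min_m\{\operatorname{dist}^2(\theta,S_m)+\sigma^2(D_m+4x_m)\}.$$
Apply Theorem 1 to this estimator, with $V=\mathbb H=S_\Lambda$, $q=M\langle\cdot,\cdot\rangle$ and $\sigma^2=M/T$. Take for $\Psi(s)$ the projection of $s$ on $S_\Lambda$. Pythagoras' theorem gives Corollary 1.

The right-hand side of (2.5) bounds the Gaussian risk of soft thresholding. Indeed, this risk is at most $(1+t^2)\sigma^2$, and at most $\theta^2$ plus the risk at zero [8]. The risk at zero is $2\sigma^2\int_0^\infty x^2p_1(x+t)\,dx\le\sigma^2e^{-t^2/2}$. Theorem 5 gives Corollary 2. □

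#### 6.2.2. Proof of Theorem 2

For a Poisson process $N'$ with exposure $T'$, put
$$\Delta(f)=\frac1{T'}\int f\,dN'-\langle f,s\rangle,\qquad\gamma(f)=\|f\|^2-\frac2{T'}\int f\,dN'.$$
Then $\gamma(f)=\|f-s\|^2-\|s\|^2-2\Delta(f)$. We use Bernstein's inequality [20, (5.2)]: for $x>0$,
$$\mathbb P\Big(\Delta(f)>\sqrt{2x\langle f^2,s\rangle/T'}+\|f\|_\infty\frac{x}{3T'}\Big)\le e^{-x}. \tag{6.2}$$

By thinning, split $N$ into two independent Poisson processes with exposures $(1-\varepsilon)T$ and $T'=\varepsilon T$. On the first one, transfer $g_j$ by Theorem 1, with $F=\{s\le v_j:r_j(s)<\infty\}$. Truncate the result to $[0,M_j]$ and call it $u_j$. Then $\mathbb E\|u_j-s\|^2\le r_j(s)$ whenever $s\le v_j$.

Put $\kappa=13/\varepsilon$ and $\operatorname{pen}(j)=\kappa M_jx_j/T'$. Let $\hat\jmath$ minimize $\gamma(u_j)+\operatorname{pen}(j)$, computed on the second process $N'$, and put $\tilde s=u_{\hat\jmath}$. The minimum exists, because $\gamma(u_j)\ge-2M_jN'(\mathbb X)/T'$ and $x_j\to\infty$.

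Fix $k$ with $s\le v_k$, and condition on the first process. Put $a=\varepsilon/(4+2\varepsilon)$, so that $2/a+2/3\le\kappa$. Define
$$\omega_j=\Big(2\Delta(u_j-u_k)-a\|u_j-u_k\|^2-\frac{\kappa M_{j\vee k}\,x_j}{T'}\Big)_+.$$
By (6.2) and the inequality $2\sqrt{2bc}\le ab+2c/a$,
$$\mathbb P(\omega_j>\kappa M_{j\vee k}\,x/T')\le e^{-x_j-x}\qquad(x>0).$$
Since $M_{j\vee k}\,e^{-x_j}\le M_k/(j+1)^2$, we get $\sum_j\mathbb E\omega_j\le\kappa M_k/T'$.

The sequences $(M_j)$ and $(x_j)$ are nondecreasing, so $M_{j\vee k}\,x_j\le M_jx_j+M_kx_k$. The definition of $\hat\jmath$ then gives
$$\|\tilde s-s\|^2\le\|u_k-s\|^2+a\|\tilde s-u_k\|^2+2\operatorname{pen}(k)+\sum_j\omega_j.$$
We use $\|\tilde s-u_k\|^2\le2\|\tilde s-s\|^2+2\|u_k-s\|^2$, rearrange, and take expectations:
$$(1-2a)\,\mathbb E\|\tilde s-s\|^2\le(1+2a)\,r_k(s)+\frac{13M_k(2x_k+1)}{\varepsilon^2T}.$$
Finally $(1+2a)/(1-2a)=1+\varepsilon$, $1/(1-2a)\le3/2$ and $x_k\ge1$. □

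### 6.3. Proofs of the minimax results

#### 6.3.1. Proof of Corollary 3

Part (a) follows from Theorems 1 and 3.

Let $F$ be star-shaped about $s_0$, let $\Psi$ be affine, and let $0<c\le1$. Put $F_c=s_0+c(F-s_0)$, a subset of $F$. Rescaling the observation about $s_0$ gives
$$\mathcal R^G_T(F,v)\ge\mathcal R^G_T(F_c,v)=c^2\,\mathcal R^G_{c^2T}(F,v). \tag{6.3}$$
Recall also that the Gaussian experiment depends on $(v,T)$ only through $v/T$.

With $s_0=\rho$ and $c^2=\rho/M$, (6.3) gives $\mathcal R^G_T(F,M)\le(M/\rho)\mathcal R^G_T(F,\rho)$. By Theorem 1, this is the upper bound in (b).

Now take $c=(\sqrt5-1)/2$, so that $c^2=1-c$. Every element of $F_c$ is at least $c^2\rho$. By Theorem 3 and (6.3),
$$\mathcal R^P_T(F)\ge\mathcal R^G_T(F_c,c^2\rho)=c^2\,\mathcal R^G_T(F,\rho).\qquad\square$$

#### 6.3.2. Proof of Theorem 4

**Lemma 3.** *Let $F$ be totally bounded in $\mathbb L^\infty(\lambda)$, and let $b>0$. There are a finite set $F_0\subset F$ and constants $c,C>0$ with the following property. At every exposure $T'$, some estimator $\hat v$ with values in $F_0$ satisfies*
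$$\sup_{s\in F}\mathbb P_s(\|\hat v-s\|_\infty>b)\le Ce^{-cT'}.$$

*Proof.* The closure of $F$ in $\mathbb L^\infty$ is compact and embeds continuously and injectively in $\mathbb L^2$. So there is $a>0$ such that, on $F$, $\|t-s\|\le3a$ implies $\|t-s\|_\infty\le b$.

Let $F_0\subset F$ be a finite $a$-net for $\|\cdot\|$, and let $\hat v$ minimize $\gamma$ over $F_0$. Choose $t_0\in F_0$ with $\|t_0-s\|\le a$. If $\|\hat v-s\|>3a$, then $\Delta(t-t_0)\ge4a^2$ for some $t\in F_0$. Since $F$ is uniformly bounded, (6.2) and a union bound conclude. □

On $F(v,\delta)$ we have $s\ge e^{-\delta}v$. Theorem 3 therefore gives the lower bound of Theorem 4.

For the upper bound, split $N$ into parts with exposures $(1-e^{-\delta})T$ and $e^{-\delta}T$. Since $F$ is bounded away from zero, Lemma 3 applied to the first part gives $\hat v$ such that $s\in F(\hat v,\delta)$, except with probability $Ce^{-cT}$.

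For each possible value $v$ of $\hat v$, consider the white noise with variance function $e^\delta v$ and exposure $e^{-\delta}T$. It admits an estimator whose risk on $F(v,\delta)$ is at most $\mathcal G_\delta(e^{-2\delta}T)+e^{-T}$. Transfer this estimator to the second part by Theorem 1, and project it on a closed ball containing $\Psi(F)$. The projection does not increase the loss, and it makes the loss bounded on the exceptional event. This proves the upper bound.

If $F$ is convex, then $F(v,\delta)$ is star-shaped about $v$. For affine $\Psi$, (6.3) shows that $T\mathcal G_\delta(T)$ is nondecreasing. Hence
$$\mathcal G_\delta(e^\delta T)\ge e^{-\delta}\mathcal G_\delta(T),\qquad\mathcal G_\delta(e^{-2\delta}T)\le e^{2\delta}\mathcal G_\delta(T),\qquad\mathcal G_\delta(T)\ge\mathcal G_\delta(1)/T\quad(T\ge1).$$
If $\Psi$ is not constant, some $F(v,\delta)$ contains two points at which $\Psi$ differs. Their Gaussian laws are equivalent, so $\mathcal G_\delta(1)>0$. The term $Ce^{-cT}$ is then negligible. □

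#### 6.3.3. Proof of Proposition 1

Unless stated otherwise, constants depend only on $\alpha$, $p$ and the basis. Put $R_j=R\,2^{-j(\alpha+1/2-1/p)}$ and, for $x>0$,
$$L(x)=\big(R^2T\,x^{2/p-1}\rho^{-2/p}\big)^{1/(2\alpha+1)}.$$
The announced rate equals $\rho L(M)/T$.

*Uniform bound.* For $s\in\mathcal B$, the coefficients at level $j$ are bounded by $C\rho2^{j/2}$, and also by $R_j$ if $j>l$. Level $l$ thus contributes at most $C\rho$ to $\|s\|_\infty$. A level $j>l$ contributes at most $C\min(\rho2^j,R2^{-j(\beta-1)})$. Since $\beta>1$, summing gives $\|s\|_\infty\le CM$. The same bounds show that the wavelet series converge uniformly on $\mathcal B$. So $\mathcal B$ is a totally bounded set of continuous functions.

*Upper bound.* Apply Lemma 3 with $b=\rho$ to one half of the process, and put $v=\hat v+\rho$. Then
$$\rho\le v\le C_1M,\qquad\int v\,d\lambda=2\rho,$$
and $s\le v$ except with exponentially small probability. We truncate the final estimator to $[0,C_1M]$, so this event is negligible as $T\to\infty$. We now condition on $v$, assume $s\le v$, and use the other half of the process.

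Choose $j_0>l$, independent of $T$, such that each of the finitely many possible functions $v$ oscillates by at most $\rho/2$ on the supports of level $j\ge j_0$. Below level $j_0$ we use the empirical coefficients. Their total risk is $O(1/T)$ for fixed $\rho$ and $R$.

For $i\ge0$ put $m_i=2^{-i}C_1M$. For $j\ge j_0$, let $\Lambda_{j,i}$ be the set of indices $k$ such that the supremum of $v$ on the support of $\varphi_{j,k}$ lies in $(m_i/2,m_i]$. For such $k$ we have $\int\varphi_{j,k}^2v\,d\lambda\ge m_i/4$. Since $\sum_k\varphi_{j,k}^2\le C2^j$, it follows that
$$|\Lambda_{j,i}|\le n_{j,i}:=C_2\,\rho\,2^j/m_i.$$
On this group, use the rule of Corollary 2 with
$$\sigma_i^2=2m_i/T,\qquad t_{j,i}^2=2\ln_+\big(n_{j,i}\sigma_i^p/R_j^p\big).$$

Let $J_i$ be the real number such that $n_{j,i}\sigma_i^p/R_j^p=2^{(j-J_i)p(\alpha+1/2)}$ for all $j$. Then $2^{J_i}\asymp L(m_i)$. For $j\le J_i$, inequality (2.5) bounds the risk of the group by $2n_{j,i}\sigma_i^2\le C\rho2^j/T$. For $j>J_i$, we use $\min(\theta^2,x^2)\le|\theta|^px^{2-p}$, and (2.5) gives the bound
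$$R_j^p\sigma_i^{2-p}(2+t_{j,i}^2)\le C\,\frac{\rho2^{J_i}}T\,(1+j-J_i)\,2^{-(j-J_i)(p(\alpha+1/2)-1)}.$$
Since $p(\alpha+1/2)>1$, the sum over $j$ is at most $C\rho L(m_i)/T$. Since $p<2$, the sum over $i$ is geometric, and the total is at most $C\rho L(M)/T$.

*Lower bound.* Fix a smooth function $b\ge0$ supported in $(0,1)$, with $\int b=1$ and $b\ge1$ on $[1/4,3/4]$. For $0<w\le1$, put $b_w=w^{-1}b(\cdot/w)$.

If $2^jw\le1$ or $j=l$, then $b_w$ has at most $C$ nonzero coefficients at level $j$, each bounded by $C2^{j/2}$. At the other levels it has at most $Cw2^j$ of them. By the vanishing moments, each of these is bounded by $Cw^{-1}2^{-j/2}(w2^j)^{-r}$. Hence
$$|b_w-1|\le(A/w)^\beta$$
for some constant $A\ge1$.

Take $w=A\rho/M$. If $w\le1$, put $s_0=\rho(1+b_w)/2$ and $I=[w/4,3w/4]$. Otherwise put $s_0=\rho$ and $I=[1/4,3/4]$. In both cases, with $M'=M/(2A)$,
$$s_0\in\mathcal B,\quad|s_0-\rho|\le R/2,\quad s_0\ge\rho/2,\quad s_0\ge M'\text{ on }I,\quad\lambda(I)\ge\rho/(2M).$$
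In particular $\sup_{\mathcal B}\|s\|_\infty\asymp M$.

For large $j$, choose $n_j=\lfloor c\,2^j\rho/M\rfloor$ wavelets of level $j$ supported in $I$, where $c$ is a small constant. Put $a^2=M'/(2T)$. Let $j$ be the largest integer such that $n_j^{1/p}a\le R_j/2$. For large $T$ we have $2^j\asymp L(M)$, and therefore $2^{j/2}a\to0$. Consequently, for large $T$, all the functions
$$s_0+a\sum_k\epsilon_k\varphi_{j,k},\qquad\epsilon_k=\pm1,$$
belong to $\mathcal B$. They are also larger than the function $v$ equal to $M'/2$ on $I$ and to $\rho/2$ elsewhere.

Give the signs the uniform prior. In the white noise with variance function $v$, the $n_j$ variables $Y(\varphi_{j,k})$ are sufficient. They are independent, with variance $a^2$ and means $\langle\varphi_{j,k},s_0\rangle+a\epsilon_k$. The Bayes risk is therefore an absolute constant times $n_ja^2$. By Theorem 3,
$$\mathcal R^P_T(\mathcal B)\ge c'n_ja^2\asymp\rho L(M)/T.\qquad\square$$
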